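# On the Best Parameter in Spectral Bounds for Max k-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral bounds of Anjos and Neto for Max $k$-Cut depend on a real parameter $r$ and on a perturbation of the weighted adjacency matrix. Those authors ask how $r$ should be chosen, and their experiments suggest values near $1-k$. We prove that a best value always exists in $[1-2k,-1]$, and that this interval cannot be shortened when $k\ge3$. For each $r$ in it, we determine the largest possible improvement over the Frieze–Jerrum relaxation, over all real weights and all perturbations. A suitable $r$ makes the bound exact on every unweighted complete graph of order at least $k$, which for $k\ge3$ is impossible with $r=1-k$. Finally, we consider independent standard Gaussian weights with no perturbation, letting first the number of nodes and then $k$ tend to infinity. The best $r$ is then of order $-k/(\log k)^{5/3}$. The relative improvement over the relaxation is of order $1/k$ for $r=1-k$, of order $(\log k)^{5/3}/k$ for the best $r$, and of order $1/\sqrt{\log k}$ when each eigenvalue has its own parameter. We obtain all the leading constants.

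*Keywords:* Max $k$-cut, Spectral bounds, Semidefinite relaxation, Random subspaces

## 1. Introduction

Max $k$-Cut asks for a partition of the nodes of an edge-weighted graph into $k$ classes that maximizes the weight of the edges between classes. The standard upper bound is the semidefinite relaxation of Frieze and Jerrum [10]. Anjos and Neto [3] showed how to go below it by using the distances between $\{r,1\}^n$ and the eigenspaces of a perturbed adjacency matrix.

The parameter $r$ is free. If the distances are ignored, its best value is $1-k$. For the full bound, the choice is raised as a question in [3, Section 3] and studied there numerically. The value $1-k$ was found to be robust, with the largest deviations occurring for random weights of both signs.

We answer this question in three ways.

- The bound is convex in $1/(1-r)$. A best $r$ lies in $[1-2k,-1]$, and both endpoints are sharp for $k\ge3$ (Theorem 3.2).
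- For $r$ in this interval, no perturbation brings the bound below $\frac{k(r+1)}{(k-1)(r-1)}$ times the Frieze–Jerrum value. A single instance, with five nodes and weights of both signs, attains this factor for all $k$ and $r$ (Theorem 4.1). For $k\ge3$ we also determine the unweighted complete graphs of order at least $k$ on which $r=1-k$ can be exact. Another value of $r$ is exact on all of them (Theorem 4.2).
- For Gaussian weights, no perturbation and large $k$, we find the best $r$ and the resulting bound asymptotically (Theorem 5.1). The improvement exceeds anything attainable with $r=1-k$ by a factor of order $(\log k)^{5/3}$. Using one parameter per eigenvalue gains a further factor $k^{1-o(1)}$.

These results concern the values of the bounds. The distances are $\mathcal{NP}$-hard to compute in general [5], and we claim no faster method for computing them.

Section 2 reviews earlier work. Section 3 studies the dependence on $r$, Section 4 the limits of a fixed $r$, and Section 5 random weights. Section 6 concludes.

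We use the following notation. The graph $G$ has node set $V=[n]$ and real edge weights with sum $w[V]$. Its weighted adjacency matrix is $W$, and $mc_k(G,W)$ is the maximum weight of a $k$-cut, where $k\ge2$ and classes may be empty. We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, and $\chi_S$ for the incidence vector of $S\subseteq V$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$. All projectors are orthogonal. A symmetric matrix $Q$ is *admissible* if $Q_{ij}\le0$ for $i\ne j$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

## 2. Related work

The Frieze–Jerrum bound is
$$
Z^*_{kSDP}=\max\Big\{\tfrac{k-1}{2k}\,W\bullet(J-X)\ :\ X\succeq0,\ X_{ii}=1,\ X_{ij}\ge-\tfrac1{k-1}\Big\}.
$$
Bounds using one extreme eigenvalue were given by van Dam and Sotirov [17] and by Nikiforov [14]; see also [1]. For binary problems, distances from the hypercube to a subspace were used to strengthen the semidefinite bound by Malik et al. [12] and Sun et al. [15]. Ben-Ameur and Neto [5] used the whole spectrum for $k=2$ and $r=-1$. Their bound was extended as follows.

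Let $Q$ be admissible, and let $\widehat\lambda_1\le\dots\le\widehat\lambda_n$ be the eigenvalues of $W+Q$. Let $\widehat d_{l,r}$ be the distance from $\{r,1\}^n$ to the span of the first $l$ eigenvectors. For $r\neq1$, put
$$
\begin{aligned}
Z(Q,r)=\frac1{2(r-1)^2}\Big[&(r^2+k-1)\big(2w[V]+\operatorname{tr}Q-n\widehat\lambda_1\big)+2(2r+k-2)\sum_{i<j}Q_{ij}\\
&-k\sum_{l<n}(\widehat\lambda_{l+1}-\widehat\lambda_l)\,\widehat d_{l,r}^{\,2}\Big].
\end{aligned}\tag{1}
$$

**Theorem 2.1.** [3] *For every admissible $Q$ and every $r\ne1$, we have $mc_k(G,W)\le Z(Q,r)$. Moreover, $Z(Q,1-k)\le Z^*_{kSDP}$ for some admissible $Q$.*

Display (9) of [3] has $2\operatorname{tr}Q$ where (1) has $\operatorname{tr}Q$. We use the coefficient given by equations (11), (13) and (14) of that paper, which makes the bound invariant under adding a multiple of $I$ to $Q$.

**Proposition 2.2.** [3] *For $K_n$ with unit weights, $Z(0,1-k)=mc_k(G,W)$ if $n\equiv0$ or $n\equiv k/2\pmod k$.*

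We know of no earlier theoretical analysis of the best $r$ in (1).

Section 5 borrows three probabilistic ideas. Near-optimal semidefinite solutions for Gaussian matrices were built from spectral projectors by Montanari and Sen [13]. The second moment method was used to balance Gaussian vectors by Aubin, Perkins and Zdeborová [4] and by Turner, Meka and Rigollet [16]. Our balancing problem has a nonzero target, so we first condition on finitely many matrix–vector products. This device is used by Bolthausen [6] and by Ding and Sun [9].

## 3. The bound as a function of r

Fix an admissible $Q$ and set
$$
p=\frac1{1-r},\qquad M=W+Q-\widehat\lambda_1I,\qquad m=\mathbf 1^TM\mathbf 1,\qquad q=-\sum_{i<j}Q_{ij}.
$$
Then $m,q\ge0$. The values $r=1-2k$, $1-k$ and $-1$ correspond to $p=\frac1{2k}$, $\frac1k$ and $\frac12$. Let $P_t$ be the projector onto the eigenvectors of $W+Q$ with eigenvalue greater than $t$. Unless stated otherwise, integrals in $t$ run over $[\widehat\lambda_1,\widehat\lambda_n)$, so that $M=\int P_t\,dt$.

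For a projector $P$ and $p\in\mathbb R$, define
$$
\begin{aligned}
\delta_P(p)&=\min_{S\subseteq V}\|P(\chi_S-p\mathbf 1)\|,\\
g_P(p)&=p^2\|P\mathbf 1\|^2-\delta_P(p)^2=\max_{S\subseteq V}\big\{2p\langle P\mathbf 1,\chi_S\rangle-\|P\chi_S\|^2\big\},\\
f_P(p)&=(1-2p)\|P\mathbf 1\|^2+k\,g_P(p).
\end{aligned}
$$
The same sets attain the minimum and the maximum, and we call them *nearest sets*. Taking $S=\emptyset$ shows that $g_P\ge0$.

**Lemma 3.1.** *We have*
$$
Z(Q,r)=q+\frac12\int f_{P_t}(p)\,dt=q+\frac{1-2p}{2}\,m+\frac k2\int g_{P_t}(p)\,dt.\tag{2}
$$

*Proof.* Since $2w[V]+\operatorname{tr}Q-n\widehat\lambda_1=m+2q$, the first two terms in the bracket of (1) sum to $(r^2+k-1)m+2(r-1)^2q$. Also $(r^2+k-1)/(r-1)^2=1-2p+kp^2$. The elements of $\{r,1\}^n$ are the vectors $(r-1)(\chi_S-p\mathbf 1)$. Hence $\widehat d_{l,r}=|r-1|\,\delta_{P_t}(p)$ for $\widehat\lambda_l\le t<\widehat\lambda_{l+1}$. Substitute these expressions in (1) and use $m=\int\|P_t\mathbf 1\|^2dt$. □

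**Theorem 3.2.** *For all real weights and every admissible $Q$, the bound $Z(Q,r)$ is a convex piecewise linear function of $p$, and it attains its minimum at some $r\in[1-2k,-1]$. For $k=2$, the value $r=-1$ is always best. For $k\ge3$, no smaller closed interval contains a best $r$ for all $W$ and $Q$, even if the weights are nonnegative.*

*Proof.* Each $f_P$ is a maximum of finitely many affine functions, which proves the first assertion.

If $P\mathbf 1=0$, then $f_P=0$. Otherwise, each one-sided derivative of $f_P$ at $p$ equals $2\|P\mathbf 1\|^2(ks-1)$, where $s=\langle P\mathbf 1,\chi_S\rangle/\|P\mathbf 1\|^2$ for some nearest set $S$. By the Cauchy–Schwarz inequality,
$$
|s-p|\le\frac{\delta_P(p)}{\|P\mathbf 1\|}\le|p|.\tag{3}
$$
Thus $f_P$ decreases for $p<\frac1{2k}$.

Complementing $S$ gives $\delta_P(p)=\delta_P(1-p)$, whence
$$
f_P(p)-f_P(1-p)=(k-2)(2p-1)\|P\mathbf 1\|^2.
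$$
By convexity, $f_P(\frac12)\le f_P(p)$ for $p>\frac12$, strictly if $k\ge3$ and $P\mathbf 1\ne0$. For $k=2$, the inequality holds for all $p$. Integrating proves the claims on the location of a minimum.

Now let $k\ge3$. Take two nodes and a diagonal $Q$ with $W+Q=aa^T$, where $a=(\theta,1-\theta)^T$ and $\frac1k<\theta\le\frac12$. Then
$$
2Z(Q,r)=1-2p+k\max_{s\in\{0,\theta,1-\theta,1\}}(2ps-s^2).
$$
The unique minimizer is $p=\theta/2$, which can be arbitrarily close to $\frac1{2k}$.

For the other endpoint, take one edge of weight $1$, together with $n-2$ isolated nodes, and $Q=0$. For $0<p\le\frac12$,
$$
2Z(0,r)=(1-2p)(n+2)+k\max\{0,4p-1\}.
$$
If $n>2k-2$, the unique minimizer is $p=\frac12$. □

The next result explains why $1-k$ works well on regular graphs with a large spectral gap.

**Proposition 3.3.** *Let $Q=0$, and suppose that $\widehat\lambda_n$ is simple with eigenvector $\mathbf 1$. Put $\gamma=(\widehat\lambda_{n-1}-\widehat\lambda_1)/(\widehat\lambda_n-\widehat\lambda_1)$. Every minimizer $p\in[\frac1{2k},\frac12]$ satisfies $|p-\frac1k|\le\gamma p+\frac1{2n}$.*

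*Proof.* Here $P_t\mathbf 1=\mathbf 1$. Each one-sided derivative of (2) is therefore a positive multiple of $k\bar s-1$, where $\bar s$ is the average over $t$ of the numbers $s$ in (3). For $t\ge\widehat\lambda_{n-1}$ we have $P_t=J/n$, so $|s-p|\le\frac1{2n}$. Using (3) for the other values of $t$ gives $|\bar s-p|\le\gamma p+\frac1{2n}$. At a minimizer, $\bar s\le\frac1k$ for the left derivative and $\bar s\ge\frac1k$ for the right derivative. □

The terms of (2) need not all use the same parameter. Define
$$
Z^\circ(Q)=q+\frac12\int\min_pf_{P_t}(p)\,dt.
$$
By the proof of Theorem 3.2, each inner minimum is attained in $[\frac1{2k},\frac12]$. It is a one-dimensional convex problem involving one of the distances in (1).

**Proposition 3.4.** *For every admissible $Q$, we have $mc_k(G,W)\le Z^\circ(Q)\le\min_rZ(Q,r)$.*

*Proof.* The second inequality is clear. For the first, let $(V_1,\dots,V_k)$ be a partition. Using each class in turn in the definition of $g_P$ gives, for every $p$,
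$$
f_P(p)\ge\|P\mathbf 1\|^2-\sum_{c=1}^k\|P\chi_{V_c}\|^2.\tag{4}
$$
For $P=P_t$, half the integral of the right-hand side is the weight of the cut with respect to $W+Q$. This is at least its weight with respect to $W$, minus $q$. □

## 4. On the limits of a fixed parameter

### 4.1. The largest improvement over $Z^*_{kSDP}$

**Theorem 4.1.** *Let $k\ge2$ and $r\in[1-2k,-1]$. For all real weights and every admissible $Q$,*
$$
Z(Q,r)\ \ge\ \frac{k(r+1)}{(k-1)(r-1)}\,Z^*_{kSDP}.\tag{5}
$$
*There is an instance on five nodes with $Z^*_{kSDP}>0$, and a diagonal $Q$, for which equality holds for all these $k$ and $r$.*

*Proof.* If $X$ is feasible for the relaxation, then $J-X$ has zero diagonal and entries at most $\frac k{k-1}$. Since $M\bullet X\ge0$,
$$
W\bullet(J-X)=M\bullet(J-X)-Q\bullet(J-X)\le m+\tfrac{2k}{k-1}\,q.
$$
Hence
$$
Z^*_{kSDP}\le\tfrac{k-1}{2k}\,m+q.\tag{6}
$$
The factor in (5) equals $\frac{k(1-2p)}{k-1}$ and lies in $[0,1]$. By (2), $Z(Q,r)\ge\frac{1-2p}2m+q$. This proves (5).

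For the example, let $\theta_i=i\pi/10$ for $i\in[5]$. Let $U\subset\mathbb R^5$ be spanned by $(\cos\theta_i)_i$ and $(\sin\theta_i)_i$. A line meets a circle in at most two points, so a nontrivial combination of these two vectors takes each value at most twice. Thus $U+\mathbb R\mathbf 1$ has dimension three, and its only $0/1$ vectors are $0$ and $\mathbf 1$.

Choose $v\ne0$ orthogonal to $U+\mathbb R\mathbf 1$. Let $P^\varepsilon$ be the projector with kernel $U+\mathbb R(\mathbf 1+\varepsilon v)$. Then $P^\varepsilon\mathbf 1\ne0$ for $\varepsilon>0$. As $\varepsilon\to0$, we have $P^\varepsilon\mathbf 1\to0$, whereas $\|P^\varepsilon\chi_S\|$ has a positive limit for every $S\ne\emptyset,V$. For small $\varepsilon>0$, the projector $P=P^\varepsilon$ therefore satisfies $g_P(p)=0$ on $[0,\frac12]$.

Let $Q$ and $W$ be the diagonal and off-diagonal parts of $P$. Then $M=P$, $q=0$ and $m>0$, and (2) gives $Z(Q,r)=\frac{1-2p}2m$. The matrix $X_{ij}=\cos(\theta_i-\theta_j)$ is positive semidefinite, with unit diagonal, positive entries and range $U$. It is feasible and satisfies $M\bullet X=0$. Hence equality holds in (6), and so in (5). □

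In particular, $r=1-k$ never removes more than a fraction $\frac1{k-1}$ of $Z^*_{kSDP}$. In the example, $r=-1$ removes all of it and proves that $mc_k(G,W)=0$. The example has weights of both signs. We next give a separation with unit weights.

### 4.2. Complete graphs

**Theorem 4.2.** *Let $G=K_n$ have unit weights, with $n=ak+s$, $a\ge1$ and $0\le s<k$.*

*(a) For $r=1-\frac{2n}{2a+1}$, we have $Z(0,r)=mc_k(G,W)$.*

*(b) For $k\ge3$, we have $\inf_QZ(Q,1-k)=mc_k(G,W)$ if and only if $s\in\{0,k/2\}$. The infimum is over all admissible $Q$.*

*Proof.* Call a partition *balanced* if all its classes have size $a$ or $a+1$.

(a) For $Q=0$ we have $M=J$, and
$$
2Z(0,r)=(1-2p)n^2+k\max_{j\in\{0,\dots,n\}}(2pnj-j^2).
$$
When $2pn=2a+1$, this equals $n^2-(2a+1)n+ka(a+1)$. In a balanced partition, $|V_c|^2=(2a+1)|V_c|-a(a+1)$. Thus $2Z(0,r)=n^2-\sum_c|V_c|^2$, which is twice the weight of its cut.

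(b) Sufficiency is Proposition 2.2. For necessity, let $p=1/k$, suppose that $s\ne0$, and suppose that the infimum equals $mc_k(G,W)$.

We first show that the infimum is attained. Take a minimizing sequence and shift each term so that $\widehat\lambda_1=0$. By (2), and since $k\ge3$, both $q$ and $m$ are bounded. Hence so is $\operatorname{tr}M=m-n(n-1)+2q$, and so is $M\succeq0$. Pass to a subsequence along which the eigenvalues and orthonormal eigenbases converge. Then (1) converges to its value at an admissible limit $Q$.

For this $Q$, all the inequalities in the proof of Proposition 3.4 are equalities for every balanced partition. Any two nodes lie in a common class of some balanced partition, so $Q$ is diagonal. Moreover, equality in (4) shows that every set of size $a$ or $a+1$ is a nearest set for each $P=P_t$. Comparing $S$ with $S\cup\{i\}$ gives
$$
P_{ii}+2\sum_{j\in S}P_{ij}-2p\,(P\mathbf 1)_i=0\qquad(|S|=a,\ i\notin S).\tag{7}
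$$

Since $1\le a\le n-2$, exchanging one element of $S$ shows that $P_{ij}$ does not depend on $j\ne i$. By symmetry all off-diagonal entries of $P$ agree. By (7), and since $p\neq\frac12$, the diagonal entries agree too. As $P\ne0,I$, it follows that $P$ is $J/n$ or $I-J/n$.

The projectors $P_t$ are nested, so only one of these occurs, and $M$ is a positive multiple of it. The off-diagonal entries of $M$ equal $1$, so $P=J/n$. Now (7) reads $1+2a=2n/k$, that is, $s=k/2$. □

## 5. On the case of random weights

Let $G=K_n$ have independent standard Gaussian edge weights. For an upper bound $Z$, write $\operatorname{gain}(Z)=1-Z/Z^*_{kSDP}$. Let
$$
\beta(x)=\frac1{2\pi}\int_x^2\sqrt{4-u^2}\,du
$$
be the tail of the semicircle law, and set
$$
c_1=5\Big(\frac2{3\pi}\Big)^{2/3}\approx1.78,\qquad p_k=c_1\frac{(\log_2k)^{5/3}}k,\qquad c_2=\int_{-2}^2\sqrt{\frac{\beta(x)^3}{8(1-\beta(x))}}\,dx.
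$$
The last integral is finite because $1-\beta(x)$ is of order $(x+2)^{3/2}$ near $-2$.

**Theorem 5.1.** *For every $\varepsilon>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, the following hold w.h.p.*

*(a) Both $Z(0,1-k)$ and $\inf_QZ(Q,1-k)$ have gain $(1\pm\varepsilon)/k$.*

*(b) The bound $\min_rZ(0,r)$ has gain $(1\pm\varepsilon)p_k$, and every minimizer satisfies $r=-(1\pm\varepsilon)/p_k$.*

*(c) The bound $Z^\circ(0)$ has gain $(1\pm\varepsilon)c_2/\sqrt{\ln k}$.*

Part (b) comes from a threshold. For small $p$ and a random projector of rank above $n/\log_2(1/p)$, no set is much nearer than the empty set. Below this rank, some set is far nearer.

### 5.1. Distances to a random subspace

In this subsection, $P$ is a uniformly random projector of rank $\ell$, with $\ell/n\to\beta\in(0,1)$. For fixed $y\ne0$, let $R=n\|Py\|^2/(\ell\|y\|^2)$. By [7, Lemma 2.2], for $0<\theta<1$,
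$$
\Pr[R\le\theta]\le(e\theta)^{\ell/2},\qquad\Pr\big[|R-1|\ge\theta\big]\le2e^{-\ell\theta^2/12}.\tag{8}
$$
In particular, $\|P\mathbf 1\|^2/n\to\beta$ in probability.

**Lemma 5.2.** *Fix $\varepsilon>0$. Let $p>0$ be small enough in terms of $\varepsilon$, put $L=\log_2(1/p)$, and suppose that $\beta\ge(1+\varepsilon)/L$. Call $S$ small if $|S|\le L^{-10}n$. Then w.h.p.:*

*(i) for every small $S$, both $y=\chi_S$ and $y=\chi_S-p\mathbf 1$ satisfy $\|Py\|^2=(1\pm L^{-3})\beta\|y\|^2$;*

*(ii) every nearest set is small;*

*(iii) $g_P(p)\le2L^{-3}p^2n$.*

*Proof.* There are at most $\exp(nL^{-10}\ln(eL^{10}))$ small sets. By (8) with $\theta=L^{-3}/2$, each vector in (i) fails with probability at most $2\exp(-nL^{-7}/48)$. A union bound proves (i).

For $y=\chi_S-p\mathbf 1$ we have $\|y\|^2=p^2n+(1-2p)|S|$. If $S$ is a nearest set and (i) holds, then $\|Py\|^2\le p^2\|P\mathbf 1\|^2\le2p^2\ell$. If $S$ is not small, this forces $R\le4p^2L^{10}$. For a fixed $S$, that event has probability at most
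$$
(4ep^2L^{10})^{\ell/2}=2^{-\ell(L-O(\log L))}\le2^{-(1+\varepsilon/2)n}.
$$
A union bound over the $2^n$ sets proves (ii). Part (iii) follows from (i), (ii) and $\|y\|^2\ge p^2n$. □

The converse uses Kashin's theorem [11]. It provides an absolute constant $c_0>0$ such that w.h.p. every vector $v$ in a uniformly random subspace of dimension at most $n/2$ satisfies $\|v\|_1\ge c_0\sqrt n\,\|v\|$.

**Lemma 5.3.** *Fix $\varepsilon\in(0,1)$ and $p\in[0,\frac12]$. If $\beta$ is small enough in terms of $\varepsilon$ alone, then w.h.p. $\delta_P(p)\le2^{-(1-\varepsilon)/\beta}\sqrt n$.*

*Proof.* Let $H$ be the binary entropy function. Choose $\tau\in(0,\frac1{100})$ with
$$
H(8\tau)+\log_2(\tfrac12+\tau)<-1+\varepsilon/4.\tag{9}
$$
Assume that $\beta<\min\{(c_0\tau)^2,\tau/200,\varepsilon/6\}$. Put $\eta=2^{-(1-\varepsilon/2)/\beta}$ and $h=\lceil\eta^{-2}\rceil$. Neither depends on $n$.

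*Step 1: a fractional solution.* Let $K=[\frac12-\tau,\frac12+\tau]^n$. With high probability, $\|P\mathbf 1\|\le2\sqrt{\beta n}$ and Kashin's inequality holds on the range of $P$. For every $v$ in this range,
$$
\max_{x\in K}\langle v,x-p\mathbf 1\rangle=\tau\|v\|_1+(\tfrac12-p)\langle v,P\mathbf 1\rangle\ge(c_0\tau-\sqrt\beta)\sqrt n\,\|v\|\ge0.
$$
By the separation theorem, some $x^*\in K$ satisfies $P(x^*-p\mathbf 1)=0$.

Start from $x^0=\frac12\mathbf 1$, and let $x^{j+1}$ be the point of $K$ nearest to $x^j-P(x^j-p\mathbf 1)$. Then
$$
\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-\|P(x^j-p\mathbf 1)\|^2.
$$
Among $x^0,\dots,x^{h-1}$, let $x$ minimize $\|P(x-p\mathbf 1)\|$. Summing these inequalities shows that w.h.p.
$$
\|P(x-p\mathbf 1)\|\le\eta\sqrt n.\tag{10}
$$

*Step 2: conditioning.* Condition on the $h$ products $P(x^j-p\mathbf 1)$. They determine $x$ and whether (10) holds. Let $F$ be spanned by these products and the vectors $x^j-p\mathbf 1$, for $j<h$. Then $\dim F\le2h$.

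Given one product $Pv$, the span of $v$ and $Pv$ is invariant and $P$ is known on it. By rotation invariance, $P$ remains uniform on its orthogonal complement. By induction, $F$ is invariant, and the restriction of $P$ to $F^\perp$ is conditionally uniform, of a known rank $\ell'\in[\ell-h,\ell]$.

Represent this restriction as the projector onto the row space of a standard Gaussian matrix $\Gamma:F^\perp\to\mathbb R^{\ell'}$. Its least nonzero singular value is $(1-\sqrt\beta-o(1))\sqrt n$ or more w.h.p. [18]. Hence w.h.p.
$$
\|Py\|\le2\|\Gamma y\|/\sqrt n\qquad(y\in F^\perp).\tag{11}
$$

Let $z\in\{0,1\}^n$ have independent coordinates with $\mathbb Ez=x$. The component of $z-x$ in $F$ has expected squared norm at most $h/2$. Call $z$ *good* if this squared norm is at most $h$, an event of probability at least $\frac12$. Let $\mu$ be the law of $z$ conditioned on being good. Write $y=y(z)$ for the component of $z-x$ in $F^\perp$.

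*Step 3: the second moment.* Put $\sigma=\eta^2n$ and
$$
\omega(z)=\Big(1+\frac{\|y\|^2}{\sigma}\Big)^{\ell'/2}\exp\Big(-\frac{\|\Gamma y\|^2}{2\sigma}\Big),\qquad N=\mathbb E_{z\sim\mu}\,\omega(z).
$$
Gaussian integration, row by row, gives $\mathbb E_\Gamma N=1$ and
$$
\mathbb E_\Gamma N^2=\mathbb E_{z,z'\sim\mu}(1-u^2)^{-\ell'/2},\qquad u=\frac{\langle y,y'\rangle}{\sqrt{(\sigma+\|y\|^2)(\sigma+\|y'\|^2)}},
$$
where $z,z'$ are independent and $y'=y(z')$.

Let $T=\langle z-x,z'-x\rangle$. For good pairs and large $n$,
$$
|u|\le\frac{|T|+h}{(\frac12-\tau)^2n}\le\frac{5(|T|+h)}n,\qquad1-u^2\ge\frac{\eta^2}2.\tag{12}
$$
The law $\mu\otimes\mu$ has density at most $4$ with respect to the unconditioned law. Under the latter, $T$ is a sum of $n$ independent centered variables in $[-1,1]$, so $\mathbb E\exp(T^2/4n)\le\sqrt2$.

If $|u|\le1-\tau$, then (12) and $\ell'\le2\beta n$ give
$$
(1-u^2)^{-\ell'/2}\le\exp\Big(\frac{\ell'u^2}{2\tau}\Big)\le2\exp\Big(\frac{50\beta T^2}{\tau n}\Big)\le2\exp\Big(\frac{T^2}{4n}\Big).
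$$
These pairs contribute at most $8\sqrt2$ to $\mathbb E_\Gamma N^2$.

If $|u|>1-\tau$, then (12) gives $|T|\ge(\frac14-2\tau)n$. The $i$th term of $T$ is within $2\tau$ of $\frac14$ if $z_i=z'_i$, and within $2\tau$ of $-\frac14$ otherwise. Thus $z'$ is within Hamming distance $8\tau n$ of $z$ or of $\mathbf 1-z$. By (9), this has unconditioned probability at most $2^{-(1-\varepsilon/4)n}$ for large $n$. On the other hand,
$$
(1-u^2)^{-\ell'/2}\le(2/\eta^2)^{\ell'/2}=2^{(1-\varepsilon/2+\beta/2+o(1))n}.
$$
These pairs contribute $o(1)$. Hence $\mathbb E_\Gamma N^2\le12$ for large $n$.

*Step 4: concentration.* By the Paley–Zygmund inequality, $N\ge\frac12$ with probability at least $\frac1{48}$. In that case some good $z$ has $\omega(z)\ge\frac12$, and so
$$
\|\Gamma y\|^2\le\sigma\big(\ell'\ln(2/\eta^2)+2\ln2\big)\le2\eta^2n^2.
$$
The minimum of $\|\Gamma y(z)\|$ over good $z$ is a $\sqrt n$-Lipschitz function of the entries of $\Gamma$. It is at most $\sqrt2\,\eta n$ with probability at least $\frac1{48}$. By Gaussian concentration [18], it is at most $2\eta n$ w.h.p. For a minimizing $z$, (10) and (11) give
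$$
\|P(z-p\mathbf 1)\|\le\eta\sqrt n+\sqrt h+4\eta\sqrt n\le6\eta\sqrt n.
$$
Finally, $6\eta\le2^{-(1-\varepsilon)/\beta}$ because $\beta<\varepsilon/6$. □

### 5.2. Proof of Theorem 5.1

Below, $o(1)$ refers to convergence in probability as $n\to\infty$. Terms $o_k(1)$ and $o_p(1)$ tend to zero when, afterwards, $k\to\infty$ or $p\to0$.

*Reduction to random projectors.* Let $D$ be diagonal with independent $N(0,2)$ entries, so that $\|D\|\le\ln n$ w.h.p. The matrix $W'=W+D$ belongs to the Gaussian orthogonal ensemble. Its eigenbasis is uniform and independent of its eigenvalues. After division by $\sqrt n$, the eigenvalue distribution tends to the semicircle law and the extreme eigenvalues tend to $\pm2$ [2].

Let $P_t$ and $P'_t$ be the spectral projectors of $W$ and $W'$, and put $b=n^{1/4}$. The Davis–Kahan theorem [8] gives $\|P_{t+b}(I-P'_t)\|\le\|D\|/b$. For $p\in[0,\frac12]$, it follows that
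$$
\delta_{P_{t+b}}(p)^2\le\delta_{P'_t}(p)^2+o(n)
$$
uniformly in $t$, and likewise with $W$ and $W'$ exchanged. Both squared distances are nonincreasing in $t$, with values in $[0,n]$. Their $L^1$ distance on $[-3\sqrt n,3\sqrt n]$ is therefore $o(n^{3/2})$. The same argument applies to $\|P_t\mathbf 1\|^2$.

Since $f_P$ is $4kn$-Lipschitz in $p$, an arbitrarily fine finite grid of values of $p$ gives
$$
\int\sup_{0\le p\le1/2}|f_{P_t}(p)-f_{P'_t}(p)|\,dt=o(n^{3/2}).
$$
Write $\Pi_x=P'_{x\sqrt n}$. Conditionally on the eigenvalues, it is a uniformly random projector of rank $(\beta(x)+o(1))n$. As $\int_{-2}^2\beta(x)\,dx=2$, we obtain, for $0<p\le\frac12$,
$$
\frac{Z(0,r)}{n^{3/2}}=1-2p+\frac k2\int_{-2}^2\frac{g_{\Pi_x}(p)}n\,dx+o(1).\tag{13}
$$
Similarly,
$$
\frac{Z^\circ(0)}{n^{3/2}}=1-\frac12\int_{-2}^2\frac{\Delta(\Pi_x)}n\,dx+o(1),\qquad\Delta(P)=\max_{0\le p\le1/2}\big\{2p\|P\mathbf 1\|^2-kg_P(p)\big\}.\tag{14}
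$$
Both integrands lie in $[0,1]$. By Fubini's theorem and bounded convergence, estimates that hold w.h.p. for each fixed $x$ may therefore be integrated, with error $o(1)$.

*The semidefinite bound.* We claim that
$$
Z^*_{kSDP}=\big(1-\tfrac1k+o(1)\big)n^{3/2}.\tag{15}
$$
The upper bound is (6) with $Q=0$, since $w[V]=o(n^{3/2})$.

For the lower bound, fix $\alpha\in(0,1)$, and let $\Pi$ project onto the $\lfloor\alpha n\rfloor$ lowest eigenvectors of $W'$. Applying (8) to the coordinate vectors and their pairwise sums shows that all entries of $\Pi-\alpha I$ are uniformly $o(1)$. The matrix $X$ with unit diagonal and off-diagonal entries $(1-\alpha)\Pi_{ij}/\alpha$ is thus feasible w.h.p. Moreover,
$$
W\bullet X=\tfrac{1-\alpha}{\alpha}\,W'\bullet\Pi+o(n^{3/2}).
$$
By the semicircle law, $W\bullet X/n^{3/2}$ converges to a limit that tends to $-2$ as $\alpha\to0$. This proves (15).

*Parts (a) and (b).* Fix a small $\alpha>0$. Let $p$ be small enough in terms of $\alpha$, and put $L=\log_2(1/p)$. For each fixed $x\in(-2,2)$, the following hold w.h.p.

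- By definition, $0\le g_{\Pi_x}(p)/n\le p^2\beta(x)+o(1)$.
- If $\beta(x)\le(1-2\alpha)/L$, Lemma 5.3 gives $g_{\Pi_x}(p)/n\ge p^2\beta(x)-p^{2+2\alpha}-o(1)$.
- If $\beta(x)\ge(1+\alpha)/L$, Lemma 5.2 gives $g_{\Pi_x}(p)/n\le2L^{-3}p^2$.

Since $\beta(2-u)\sim\frac2{3\pi}u^{3/2}$ as $u\to0$, we have
$$
\int_{\{x\,:\,\beta(x)\le\theta\}}\beta(x)\,dx\sim\frac25\Big(\frac{3\pi}2\Big)^{2/3}\theta^{5/3}=\frac2{c_1}\theta^{5/3}\qquad(\theta\to0).
$$
As $\alpha$ is arbitrary, (13) becomes
$$
\frac{Z(0,r)}{n^{3/2}}=1-2p+(1+o_p(1))\frac{kp^2}{c_1L^{5/3}}.\tag{16}
$$

At $p=1/k$, this equals $1-(2+o_k(1))/k$, so the gain is $(1+o_k(1))/k$ by (15). By Theorem 4.1, no admissible $Q$ raises it above $1/(k-1)$. This proves (a).

Next, let $\psi(s)$ be the value of $(Z(0,r)/n^{3/2}-1)/p_k$ at $p=sp_k$. For each fixed $s>0$, (16) gives
$$
\psi(s)=s^2-2s+o_k(1).
$$
The function $\psi$ is convex by Theorem 3.2. Its values at $1-\alpha$, $1$ and $1+\alpha$ show that, for large $k$, all its minimizers lie in $[1-\alpha,1+\alpha]$ and its minimum is within $2\alpha^2$ of $-1$. Part (b) follows from (15), since $p_k\to0$ and $kp_k\to\infty$.

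*Part (c).* Fix $x\in(-2,2)$. Write $P=\Pi_x$, $\beta=\beta(x)$, $v=P\mathbf 1$ and
$$
p^*=\sqrt{\frac{\beta}{8(1-\beta)\ln k}}.
$$
We show that $\Delta(P)/n=(1+o_k(1))\,2\beta p^*$.

We have $\langle v,\mathbf 1\rangle=\|v\|^2=(\beta+o(1))n$, and the component of $v$ orthogonal to $\mathbf 1$ has a uniformly random direction. So the empirical distribution of the entries of $v$ converges, with its second moment, to the law of $\zeta\sim N(\beta,\beta(1-\beta))$.

For the lower bound, take $p=(1-2\alpha)p^*$ with $\alpha>0$ small. For large $k$, parts (i) and (ii) of Lemma 5.2 give
$$
\frac{g_P(p)}n\le\frac1n\sum_i\big(2pv_i-(1-\alpha)\beta\big)_+=\mathbb E\big(2p\zeta-(1-\alpha)\beta\big)_++o(1).
$$
The positive part vanishes unless $\zeta$ exceeds its mean by $\big(\frac{1-\alpha}{1-2\alpha}+o_k(1)\big)\sqrt{2\ln k}$ standard deviations. The expectation is therefore at most $k^{-1-\alpha}$ for large $k$. It follows that $\Delta(P)/n\ge(1-3\alpha)\,2\beta p^*$ w.h.p.

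For the upper bound, let $S$ index the $\lceil n/k\rceil$ largest entries of $v$. Then $\theta=\|v\|^2/(k\langle v,\chi_S\rangle)$ lies in $(0,1]$. For every $p$,
$$
kg_P(p)\ge k\theta g_P(p)\ge2p\|v\|^2-k\theta\|P\chi_S\|^2.
$$
Let $\xi_k\sim\sqrt{2\ln k}$ be the upper $1/k$ quantile of the standard Gaussian law. With high probability, every entry of $v$ in $S$ is at least $\xi_k\sqrt{\beta(1-\beta)}$. Hence
$$
\frac{\Delta(P)}n\le\frac{\|v\|^2\|P\chi_S\|^2}{n\langle v,\chi_S\rangle}\le\frac1{\xi_k}\sqrt{\frac\beta{1-\beta}}\;\frac{\|P\chi_S\|^2}{|S|}+o(1).\tag{17}
$$
Lemma 5.2(i), applied with $p=p^*$, gives $\|P\chi_S\|^2/|S|=(1+o_k(1))\beta$. This is the matching upper bound.

Finally, $\|P\chi_S\|^2/|S|\le1$ always. So (17) bounds $\sqrt{\ln k}\,\Delta(\Pi_x)/n$, up to $o(1)$, by an absolute constant times the integrable function $\sqrt{\beta(x)/(1-\beta(x))}$, for all $k\ge3$. By dominated convergence, (14) becomes
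$$
\frac{Z^\circ(0)}{n^{3/2}}=1-(1+o_k(1))\frac{c_2}{\sqrt{\ln k}}.
$$
Together with (15), this proves (c). □

## 6. Conclusion

The choice $r=1-k$ is optimal for $k=2$. For $k\ge3$, it can prevent improvements that no perturbation recovers. The best parameter solves a convex problem in $1/(1-r)$ over $[\frac1{2k},\frac12]$. For unperturbed Gaussian weights and large $k$, it is smaller than $k-1$ in absolute value by a factor of order $(\log k)^{5/3}$, and one parameter per eigenvalue does much better still.

Two questions remain open. The first is the order of the gain for Gaussian weights when $Q$ and a single $r$ are optimized together. The second is whether Theorem 5.1 extends to other centered weight distributions, such as the uniform one used in [3].
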